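# False Data Injection Attacks on All Sensors and the Reach of Secret Perturbations in Control-Affine Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a control-affine plant with bounded noises and with bounded, rate-limited unknown inputs that may act in every direction. An attacker reads all sensors in real time, with unlimited precision, and replaces all readings. The defender can only add a small secret perturbation to trusted actuators or parameters. We call the plant certifiable if, as the noise tends to zero, every substantial lie about the state raises an alarm with high probability.

Suppose that the input matrix is analytic, and that either the inputs act on the output derivatives with full row rank, or the whole state is measured and the input matrix has constant rank. We prove that the plant is certifiable if and only if no state can impersonate another. Here $x$ impersonates $x'$ if, in the drift-free plant, any two short inputs that give equal outputs from $x$ also give equal outputs from $x'$.

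Near an operating point, a generic plant is certifiable if and only if it has more perturbed inputs than sensors. With full-state measurement, the optimal undetected error near a regular point has order $\varepsilon^{2^{-r}}$, where $\varepsilon$ is the noise level and $r$ is a computable integer. In a DC microgrid with rate-limited loads and commands, two secrets per unit certify currents and voltages without any trusted sensor.

## I. Introduction

Current sharing and voltage balancing in a DC microgrid (DCmG) depend on measurements that can be falsified, either on a link or inside a sensor. The loads of a distributed generation unit (DGU) are unknown, so its data are commonly validated by unknown input observers (UIOs) [1]. Liu *et al.* [2] showed that an attacker who fakes the unknown input leaves the UIO residual unchanged, and named this the zero trace stealthy (ZTS) attack.

The countermeasure of [2] uses a moving target defense (MTD). It assumes that certain perturbed parameters stay hidden [2, Assumption 6], and argues informally that extra parameters should be perturbed to hinder an eavesdropper. Later DCmG defenses add trusted line-current sensors [3], or combine shielded sensors with a perturbation of the filter resistance [4]. The underlying question remains open: when can a secret perturbation prevent an eavesdropper from faking the unknown input?

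For general cyber-physical systems, exact detectability conditions are known for passive monitors of linear plants [5], [6], and stealthy attacks on nonlinear loops are studied in [7]. The guarantees for active defenses are more restricted.

- Dynamic watermarking [8], [9] constrains arbitrary sensor attacks when the disturbance statistics are known. In a linear plant with unknown inputs, an additive ZTS attack preserves the watermark.
- In the MTD of [10], the identification guarantee for a switched plant concerns an attacker who does not see the outputs. For eavesdroppers, expected detection statistics of particular designs are bounded.
- Physical challenge–response [11] relies on the attacker's reaction delay, and can be bypassed by a faster attacker [12].

To our knowledge, no necessary and sufficient condition was available for such defenses against a real-time eavesdropper in the presence of unknown inputs. We give one, for the rate-limited model of Section II. The contributions are as follows.

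1. For analytic plants satisfying a rank assumption, the state is certifiable exactly when no state impersonates another (Theorem 4). The defense tolerates the compromise of every sensor and the disclosure of every past secret.
2. Locally, a generic plant with $m$ perturbed inputs and $p$ sensors is certifiable if and only if $m>p$ (Theorem 6). In particular, adding a sensor can destroy security.
3. For full-state measurement near a regular point, we determine the optimal order of the undetected error as the noise vanishes (Theorems 2 and 5).
4. For DGUs with rate-limited loads and commands, perturbing the converter voltage and one resistance certifies both current and voltage (Corollary 2).

Several ingredients come from earlier work. That one linear combination of two secrets does not reveal another is the basis of the authentication codes in [13]. That a forger can only post-process what it sees is the idea behind the comparison of experiments [14]. Null-space noise appears in [15], measurement by signal injection in [16], and Lie-derivative observability tests in [17]. The main new step is a random modulation that can be changed, at small statistical cost, without changing anything the attacker sees.

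Section II formulates the problem. Section III constructs attacks that survive every perturbation, and Section IV gives the countermeasure. Section V treats DCmGs, and Section VI concludes.

***Notation:*** $|\cdot|$ is the Euclidean or induced norm, $M^+$ is the pseudo-inverse, and $e_i$ is a unit coordinate vector. Smooth means $C^\infty$, and $L_g\varphi=\mathrm d\varphi\,g$. The letter $c$ denotes positive constants that may change from line to line. They may depend on the plant and on the fixed quantities $K,\bar d,\sigma,r,t_0$, but never on $\varepsilon$, $\lambda$, time or the attack.

## II. System Model and Problem Formulation

### A. Plant Dynamics

On an open set $X\subseteq\mathbb R^n$, consider
$$\dot x=G(x)u+d+\omega,\qquad y=Cx+\rho,\qquad u=u_0+v. \tag{1}$$
The matrix $G=[g_1,\dots,g_m]$ is smooth, and $C\in\mathbb R^{p\times n}$ has rank $p$. The nominal input is $u_0$ and the secret perturbation is $v$. The unknown input $d$ collects the drift, the loads and the couplings.

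A linear plant with perturbed parameters has $g_i(x)=A_ix+b_i$. Thus (1) covers both watermarking and parameter MTD.

**Assumption 1:** The signals $u_0$ and $d$ are bounded by $\bar d$ and are $\bar d$-Lipschitz in time. Moreover, $|v|\le\sigma$, $|\omega|\le\bar\omega$ and $|\rho|\le\bar\rho$.

The *noise level* is $\max\{\bar\omega,\sqrt{\bar\rho}\}$. Put $D(x)=CG(x)$.

**Assumption 2:** Either (a) $D$ has rank $p$ on $X$, or (b) $C=I$ and $G$ has constant rank on $X$.

Under Assumption 2, $D^+$ and the orthogonal projection $P=I-D^+D$ onto $\ker D$ are smooth. They are analytic if $G$ is.

Let $\Phi_0$ list the entries of $P$, and let
$$\Phi_{j+1}=(\Phi_j,L_{g_1}\Phi_j,\dots,L_{g_m}\Phi_j).$$
A point is *regular* if $\mathrm d\Phi_0,\dots,\mathrm d\Phi_n$ have constant rank near it. Regular points form an open dense set. The *order* of a regular point is the least $r\le n$ with $\operatorname{rank}\mathrm d\Phi_r=n$, and is $\infty$ if there is none.

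### B. Attack Model

A *perturbation scheme* divides time into periods. In each period it generates $v$ from a fresh independent secret. The defender knows $u$, but receives a report $z$ in place of $y$.

**Assumption 3:** At time $t$, the attacker knows:

- the model, the scheme and $x(0)$;
- its own random data, which are independent of the secrets;
- the secrets of all periods that ended before $t$;
- the exact signal $Cx$ on $[0,t]$.

From this information it chooses $z(t)$. Subject to Assumption 1, it also chooses $u_0(t)$, $\omega(t)$ and $d_0(t)$. Here $d=f(x)+d_0$, where $f$ is a fixed $\bar d$-Lipschitz vector field known to the attacker.

The loop is well posed. That is, for each realization of the secrets it has a unique solution on each $[0,t]$ until the state leaves $X$, and this solution depends measurably on the attacker's data, the past secrets and $v|_{[0,t]}$.

Letting the attacker choose $u_0$ covers any rate-limited controller driven by the false reports. The attacker cannot read or alter the current $v$ directly.

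### C. The Detector

Fix a compact operating region $K\subset X$.

**Definition 1 (Explanation):** An *explanation* on a time interval is a solution $x'$ of $\dot x'=G(x')u+d'+\omega'$ with values in $K$, such that $d'$ and $\omega'$ obey Assumption 1 and $|z-Cx'|\le\bar\rho$ almost everywhere.

A detector without false alarms must stay silent whenever an explanation exists. We use the strongest such detector, which raises an alarm when none exists. Events concerning explanations are projections of measurable sets, so we work with completed probability spaces.

The *undetected error* $e_K(t,t')$ is the supremum of $|x'(t)-x(t)|$ over all explanations on $[0,t']$. It is set to zero if there is no explanation, or if $x$ leaves $K$ during $[0,t']$. Remark 4 deals with such exits.

**Definition 2 (Certifiability):** The plant is *certifiable on $X$* if the following holds for every compact $K\subset X$ and all $\bar d,\sigma,\delta>0$. There are $\varepsilon>0$ and a perturbation scheme such that, at noise levels up to $\varepsilon$,
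$$\mathbb P\{e_K(t,t+\delta)>\delta\}\le\delta\quad\text{for every attack and every }t\ge0 .$$

### D. Problems of Interest

We address three problems. Which attacks survive every perturbation **(P1)**? Which plants are certifiable, and by what scheme **(P2)**? How small can the undetected error be made **(P3)**?

## III. ZTS Attacks and the Impact Analysis

The attacks in this section succeed for every admissible input signal. They therefore also defeat perturbations that depend on the reports, and they use no leaked secrets.

### A. ZTS Attack

Let $Y(x_0,u)$ be the output signal $Cx(\cdot)$ of the drift-free system $\dot x=G(x)u$, $x(0)=x_0$.

**Definition 3 (Impersonation):** The state $x_0$ *impersonates* $x_0'$ if there is $\ell>0$ such that
$$Y(x_0,u)=Y(x_0,\tilde u)\ \Longrightarrow\ Y(x_0',u)=Y(x_0',\tilde u) \tag{2}$$
for all bounded measurable $u,\tilde u$ on a common interval with $\int(|u|+|\tilde u|)\le\ell$.

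**Theorem 1:** Under Assumptions 1–3, if some state impersonates a different state, then the plant is not certifiable on $X$.

*Proof:* Let $x_0$ impersonate $x_0'\ne x_0$, and let $K$ be the union of two small closed balls around these points. Take $x(0)=x_0$, and set $f,d,\omega,u_0$ to zero. From $y=Cx$, the attacker computes
$$\dot{\tilde x}=G(\tilde x)\tilde u,\qquad \tilde u=D(\tilde x)^+\dot y,\qquad \tilde x(0)=x_0. \tag{3}$$
In case (a), $C\dot{\tilde x}=\dot y$. In case (b), $x$ itself solves (3), so $\tilde x=x$. In both cases $Y(x_0,\tilde u)=Y(x_0,u)$.

The attacker reports $z=Y(x_0',\tilde u)$. For small $\delta$, uniformly over $|u|\le\sigma$, all these trajectories stay in $K$ on $[0,\delta]$ and (2) applies. Hence $z=Y(x_0',u)$, which is exactly the honest noise-free output from $x_0'$. Thus $e_K(0,\delta)\ge|x_0-x_0'|$ surely. This violates Definition 2 for small $\delta$. ∎

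**Remark 1:** The attacker does not have to identify the secret. Any input with the same output serves equally well.

If $G$ is constant, every state impersonates its translates. If $G$ is linear in $x$, every state impersonates its multiples. Hence, in model (1), neither additive watermarks alone nor perturbations of the system matrix alone can certify a linear plant, however many are used.

**Remark 2:** Consider the average-voltage estimator of [2, Lemma 1]. Each of its two blocks has input vector $e_1$ and second equation $\dot X_2=X_1$. The UIO discards the first equation, so any smooth injection $\phi$ that starts from zero and satisfies $\dot\phi_2=\phi_1$ is ZTS. This condition contains none of the perturbed parameters, so hiding them does not exclude the attack.

### B. Attack Impact Analysis

The next attack can be launched at any time during operation. We use the convention $2^{-\infty}=0$.

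**Theorem 2:** Suppose that Assumptions 1, 2(b) and 3 hold. Let $x_0$ be a regular point of order $r$, let $K$ be a compact neighborhood of $x_0$, and let $t_0>0$. There are a neighborhood $U$ of $x_0$ and $c>0$ with the following property.

For every sufficiently small noise level $\varepsilon>0$ and every $T_a\ge0$, there is a causal attack starting at $T_a$ such that
$$e_K(t,t')\ge c\,\varepsilon^{2^{-r}},\qquad T_a+t_0\le t\le t'.$$
This holds for every input with $|u|\le\bar d+\sigma$, provided that $\omega=0$, that $d$ obeys Assumption 1 with $\bar d/2$, and that $x$ stays in $U$ on $[0,t']$. If $r=\infty$, the false explanation uses no noise.

*Proof:* See Appendix A. ∎

If $x(0)=x_0$ and $t'$ is small, then $x$ stays in $U$ for every admissible input. Taking $T_a=0$ and $t_0$ small, we see that no scheme can avoid this bound.

## IV. The Countermeasure

### A. The Perturbation Scheme

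Fix an integer $r\ge0$, and let the noise level be at most $\varepsilon\in(0,1]$. The perturbation is a public carrier multiplied by a secret matrix.

*Carrier.* Put $\tau_0=\varepsilon$. For $1\le j\le r$, let $\tau_j$ be the least integer multiple of $4m\tau_{j-1}$ that is at least $\varepsilon^{2^{-j}}$. Then
$$\varepsilon^{2^{-j}}\le\tau_j\le c\,\varepsilon^{2^{-j}}.$$
Divide time into level-$j$ *frames* of length $4m\tau_j$, and divide each frame into $2m$ *slots* of length $2\tau_j$. Let $\kappa^{(j)}(t)\in\mathbb R^{2m}$ equal $-e_i$ on the first half of the $i$-th slot and $e_i$ on its second half. The carrier is
$$\kappa=\begin{bmatrix}\kappa_1\\ \kappa_2\end{bmatrix}=\frac1{r+1}\sum_{j=0}^r\kappa^{(j)},\qquad \kappa_1,\kappa_2\in\mathbb R^m .$$

*Secret.* A period consists of two level-$r$ frames, so its length is $T=8m\tau_r$. Its secret is an $m\times(2m+1)$ matrix $B(s)$, $0\le s\le1$, of independent standard Brownian motions. Let $H$ solve
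$$\mathrm dH=\eta\,\Sigma\,\mathrm dB,\qquad H(0)=[\,I_m\ \ 0\,], \tag{4}$$
where $\Sigma$ consists of the first $m$ columns of $H$. The constant $\eta>0$ depends only on $m$ and $r$, and is fixed in Appendix C.

On the period starting at time $a$, the defender applies
$$v(t)=\operatorname{sat}\!\left(\frac\sigma3\,H\!\left(\frac{t-a}{T}\right)\begin{bmatrix}\kappa(t)\\1\end{bmatrix}\right), \tag{5}$$
where $\operatorname{sat}$ is the radial projection onto the ball of radius $\sigma$.

**Remark 3:** The factor $\Sigma$ in (4) matters when some states are unmeasured. To change the secret while keeping the output fixed, we will multiply the input by a state-dependent matrix. For an ordinary Brownian dither, this would alter the quadratic variation, which an exact observer can see. Under (4), it only adds a small drift to $B$.

### B. Attack Detection

We compare two inputs that produce the same true output, together with one explanation for each. For $q=(x,\tilde x,x',x'')\in X^4$ and $(u,\nu)\in\mathbb R^{2m}$, define
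$$S=P(\tilde x)+D(\tilde x)^+D(x),\qquad \tilde u=Su+P(\tilde x)\nu,$$
$$\mathcal G(q)\begin{bmatrix}u\\ \nu\end{bmatrix}=\big(G(x)u,\ G(\tilde x)\tilde u,\ G(x')u,\ G(x'')\tilde u\big),\qquad F(q)=C(x'-x''). \tag{6}$$
Let $\mathcal F_j$ be the finite set of iterated Lie derivatives, of orders $0,\dots,j$, of the components of $F$ along the columns of $\mathcal G$. Put
$$\Psi_r(x,x')=\min_{x''\in K}\ \max_{\varphi\in\mathcal F_{r+1}}|\varphi(x,x,x',x'')|.$$
This function is Lipschitz on $K\times K$ and nondecreasing in $r$.

**Lemma 1:** Suppose that, on a level-$r$ frame $J$, the path $q$ stays in a compact subset of $X^4$ and satisfies
$$\dot q=\mathcal G(q)\Lambda(\kappa+\pi)+w+\omega_q .$$
Here $\Lambda$ is constant and invertible, $w$ is bounded and Lipschitz, $|\omega_q|\le2\varepsilon$, and $|\pi|\le1/\big(2\sqrt{2m}\,(r+1)\big)$.

If $|F(q)|\le2\varepsilon^2$ on $J$, then $|\varphi(q)|\le c\,\varepsilon^{2^{-r}}$ on $J$ for all $\varphi\in\mathcal F_{r+1}$. The constant also depends on $\Lambda$, the compact set and the bounds on $w$.

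*Proof:* See Appendix B. ∎

Given a constant $c_1$, call a period $[a,a+T]$ *deceived* if $x$ stays in $K$ on it and some explanation on it has $\Psi_r(x(a),x'(a))>c_1T$.

**Lemma 2:** Under Assumptions 1–3, there are $\eta,c_1,\varepsilon_0>0$, independent of the attack, such that the following holds for $\varepsilon\le\varepsilon_0$. Conditionally on the attacker's data and all earlier secrets, each period is deceived with probability at most $3/4$.

*Proof:* See Appendix C. ∎

**Theorem 3:** Under Assumptions 1–3, apply (5) with $\varepsilon\le\varepsilon_0$. For every attack, every $t\ge0$ and every integer $\lambda\ge1$, the following holds with probability at least $1-(3/4)^\lambda$. If $x$ stays in $K$ on $[t,t+(\lambda+1)T]$, then every explanation on this interval satisfies
$$\Psi_r(x(t),x'(t))\le c\lambda\,\varepsilon^{2^{-r}}. \tag{7}$$

*Proof:* The interval contains $\lambda$ consecutive periods, each starting within $\lambda T$ of $t$. The paths $x$ and $x'$ have bounded speed, and $\Psi_r$ is Lipschitz. So if (7) fails with $c$ large enough, all these periods are deceived. By Lemma 2 and successive conditioning, this has probability at most $(3/4)^\lambda$. ∎

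### C. The Exact Criterion

**Theorem 4:** Suppose that Assumptions 1–3 hold and that $G$ is real analytic. Then the plant is certifiable on $X$ if and only if no state of $X$ impersonates a different state of $X$.

*Proof:* *(Only if)* This is Theorem 1.

*(If)* Fix $K$, and suppose that $\Psi_r(x,x')=0$ for all $r$. We show that $x$ impersonates $x'$.

Let $Z\subseteq X^4$ be the closed set on which all Lie derivatives of $F$ vanish. The sets of minimizers in the definition of $\Psi_r$ are nonempty, compact and nested. Hence $(x,x,x',x'')\in Z$ for some $x''\in K$.

The set $Z$ is invariant for $\dot q=\mathcal G(q)(u,\nu)$. Indeed, along a constant-input trajectory from $Z$, each Lie derivative is an analytic function of time with zero Taylor series. Invariance follows for piecewise constant inputs. It extends to bounded measurable inputs by bounded approximation in $L^1$.

Now let $u,\tilde u$ have small integral norm and satisfy $Y(x,u)=Y(x,\tilde u)$. Along their two trajectories $x(t)$ and $\tilde x(t)$, we have $D(\tilde x)\tilde u=D(x)u$. Therefore
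$$\tilde u=P(\tilde x)\tilde u+D(\tilde x)^+D(x)u=Su+P(\tilde x)(\tilde u-u).$$
So the pair is generated by (6) with $\nu=\tilde u-u$, and invariance of $Z$ gives $Y(x',u)=Y(x'',\tilde u)$. The same argument for the pair $(\tilde u,\tilde u)$ gives $Y(x',\tilde u)=Y(x'',\tilde u)$. This proves (2), and the hypothesis forces $x=x'$.

Consequently, the increasing open sets $\{\Psi_r>0\}$ cover the compact set $\{(x,x')\in K^2:|x-x'|\ge\delta\}$. Hence $\Psi_r\ge\gamma$ on that set for some $r$ and some $\gamma>0$.

Choose $\lambda$ with $(3/4)^\lambda\le\delta$. Then choose $\varepsilon\le\varepsilon_0$ so small that $(\lambda+1)T\le\delta$ and the right side of (7) is less than $\gamma$. Theorem 3 gives the requirement of Definition 2. ∎

### D. Optimal Accuracy and the Number of Secrets

The remaining results need only smoothness. They rest on the fact that the scheme acts as a tamper-proof sensor for the subspace $\ker D(x)$.

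**Lemma 3:** Under Assumption 2, $|D(x')P(x)|\le c\,\Psi_0(x,x')$ on $K\times K$. If $K$ is a sufficiently small closed ball around a given point, then also
$$|\Phi_r(x)-\Phi_r(x')|\le c\,\Psi_r(x,x').$$

*Proof:* See Appendix D. ∎

**Theorem 5:** Under Assumptions 1–3, suppose that $\mathrm d\Phi_r(x_0)$ has rank $n$. For a sufficiently small closed ball $K$ around $x_0$ and small $\varepsilon$, the scheme (5) guarantees
$$\mathbb P\big\{e_K(t,t+(\lambda+1)T)>c\lambda\,\varepsilon^{2^{-r}}\big\}\le(3/4)^\lambda$$
for every attack, every $t\ge0$ and every integer $\lambda\ge1$. In particular, the plant is certifiable near $x_0$. If $C=I$ and $x_0$ is regular of order $r$, no scheme improves the order $\varepsilon^{2^{-r}}$.

*Proof:* On a small ball, $|x-x'|\le c|\Phi_r(x)-\Phi_r(x')|$. The bound follows from Lemma 3 and Theorem 3. Optimality follows from Theorem 2. ∎

**Remark 4:** By a union bound over period boundaries, Theorem 5 holds simultaneously throughout $N$ periods, with a larger $c$ and failure probability at most $N(3/4)^\lambda$.

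Suppose also that $x(0)$ and all accepted explanations lie in a fixed compact subset of the interior of $K$. Apply the bound at the last period boundary that precedes the first exit of $x$ by at least $(\lambda+1)T$. For small $\lambda T$, this shows that, outside the same failure event, $x$ cannot leave $K$ during these periods without an alarm.

Call a property *generic at $x_0$* if it holds whenever the Taylor coefficients of $G$ at $x_0$, up to order $n$, lie outside a proper algebraic set.

**Theorem 6:** Under Assumptions 1 and 3, fix $n$, $m$, $C$ and $x_0$.

1. If $m>p$, then generically the plant is certifiable near $x_0$, and Theorem 5 applies with $r=n-1$.
2. If $m\le p$, then generically the plant is not certifiable on any neighborhood of $x_0$.

Both statements also hold within the class of affine $G$, that is, for linear plants with perturbed parameters.

*Proof:* See Appendix E. ∎

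When the perturbation directions can be designed, far fewer secrets suffice.

**Corollary 1:** Let $C=I$ and $n\ge2$. An affine $G$ of constant rank with a point of order $0$ exists if and only if $m\ge2\sqrt n$. Moreover, for every such $n$ there is a locally certifiable affine $G$ with $m=3$.

*Proof:* If $G$ has rank $k$, then $P$ takes values in a Grassmannian of dimension $k(m-k)\le m^2/4$. So order $0$ requires $n\le m^2/4$.

Conversely, take $m=\lceil2\sqrt n\rceil$ and $k=\lfloor m/2\rfloor\le n$. Let the first $k$ rows of $G$ be $[\,I_k\ \ W(x)\,]$, where the entries of $W$ are $x_1,\dots,x_n$ and zeros. Let the other rows vanish. The kernel $\{(-W\xi,\xi)\}$ determines $x$ smoothly, so the order is $0$. For larger $m$, append zero columns.

For the last claim, take $g_1=e_1$, $g_2=x_1e_1$ and $g_3=(x_2,\dots,x_n,1)^{\mathrm T}$. The kernel is spanned by $(-x_1,1,0)$, and $L_{g_3}^jx_1=x_{j+1}$ for $j<n$. Hence $\mathrm d\Phi_{n-1}$ has rank $n$, and Theorem 5 applies. ∎

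## V. Application to DC Microgrids

### A. Buck Converters

Perturb the converter voltage and the filter resistance of a DGU of the type considered in [2]:
$$\begin{aligned}
C_t\dot V&=I_t-I_L-\textstyle\sum_k(V-V_k)/R_k+C_t\omega_1,\\
L_t\dot I_t&=(V_t+v_1)-V-(R_t+v_2)I_t+L_t\omega_2 .
\end{aligned} \tag{8}$$
Here $V$ is the bus voltage, $I_t$ the output current, $I_L$ the load and $V_t$ the converter command. The sum runs over neighboring DGUs, and $\sigma<R_t$.

This is (1) with $x=(V,I_t)$, $C=I$ and $u_0=(V_t,R_t)$. The matrix $G$ has rows $(0,0)$ and $(1,-I_t)/L_t$, so Assumption 2(b) holds. Assumption 1 holds while the network states, loads and commands are bounded, provided that the loads and commands are rate limited.

The rest of the network is included in $d_0$, and the secrets of the other DGUs are included in the attacker's data.

**Corollary 2:** Under Assumptions 1 and 3, apply (5) to (8) with $r=0$ and small $\varepsilon$. Put $t'=t+\sqrt\varepsilon+(\lambda+1)T$. With probability at least $1-2(3/4)^\lambda$, if $x$ stays in $K$ on $[t,t']$, then every explanation on $[t,t']$ that obeys the second equation of (8) satisfies
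$$|I_t'(t)-I_t(t)|\le c\lambda\varepsilon,\qquad |V'(t)-V(t)|\le c\lambda\sqrt\varepsilon .$$
The constant depends on the network only through $K$ and $\bar d$.

*Proof:* The vector $(I_t,1)$ spans $\ker G(x)$, and $G(x')$ maps it to $\big(0,(I_t-I_t')/L_t\big)$. Lemma 3 and Theorem 3 give the current bound at both $t$ and $t+\sqrt\varepsilon$.

Subtract the two inductor equations and integrate between these times. Both trajectories have bounded speed, so $\sqrt\varepsilon\,|V'(t)-V(t)|\le c\lambda\varepsilon$. ∎

Thus the quantities that define current sharing and voltage balancing are certified with no trusted sensor. Against sensor spoofing, the DGU generates $v$ itself, and no secret has to be distributed.

A neighbor that receives the secrets from the control center, as in [2], can also certify the transmitted current. It treats $G(x)u_0$ as part of the unknown input.

Both secrets are needed. If only the resistance is perturbed, as in [4], the attacker of Assumption 3 can solve (8) for $v_2$ whenever $I_t\ne0$. It can likewise recover $v_1$ if that is the only secret.

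### B. Buck–Boost Converters

An averaged four-switch converter with duty ratios $u_1,u_2$ and source voltage $V_s>0$ obeys
$$L_t\dot I_t=u_1V_s-u_2V-R_tI_t,\qquad C_t\dot V=u_2I_t-I_{\rm out}.$$

Suppose that only $I_t$ is measured, and that it is the only signal the attacker reads. Then $D=(V_s,-V)/L_t$ has full row rank and its kernel determines $V$. Also $L_{g_2}V=I_t/C_t$. Hence Theorem 5 applies with $r=1$, and only the duty ratios need to be perturbed.

If a voltage sensor is added and the attacker reads it too, then $D=G$ is invertible wherever $I_t\ne0$. Near such a point, every state impersonates every other, and certifiability is lost.

## VI. Conclusion

For analytic plants satisfying Assumptions 1–3, secret perturbations defeat an attacker who controls all sensors exactly when no state impersonates another. Locally and generically, this requires more perturbed inputs than sensors. With full-state measurement near a regular point, the optimal accuracy is $\varepsilon^{2^{-r}}$.

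The results concern detection, and do not provide control after an alarm. They exclude ideal load steps and attacks on the perturbation itself. The negative results allow unknown inputs in every direction, so exactly known equations can certify more, as in Corollary 2. The constants are not optimized, and no simulations are reported. Band-limited versions of (5) and efficient implementations of the detector remain open.

## Appendix

### A. Proof of Theorem 2

*Coordinates.* First let $r<\infty$. Choose local coordinates $\xi=\psi(x)=(\xi_0,\dots,\xi_r)$ such that, for each $j$, $(\xi_0,\dots,\xi_j)$ is a maximal set of components of $\Phi_j$ with independent differentials.

By the constant rank theorem, $\Phi_j$ depends only on $\xi_0,\dots,\xi_j$ in a small coordinate box. Take this box inside $K$, and let $U$ be a smaller concentric box. In these coordinates,
$$\dot\xi_j=\hat G_j(\xi)u+w_j,\qquad w=\mathrm d\psi(x)\,d .$$
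For $j<r$, the entries of $\hat G_j$ are components of $\Phi_{j+1}$, so they depend only on $\xi_0,\dots,\xi_{j+1}$. The projection $P$ depends only on $\xi_0$.

*The attack.* For a small $\gamma>0$, set $\delta_j=\gamma\varepsilon^{2^{-j}}$ for $j\le r$, and $\delta_{r+1}=\delta_r$. These numbers are nondecreasing, and $\delta_{j+1}^2/\delta_j\le\gamma$.

Set $\Delta_j^*=0$ for $j<r$. Let $\Delta_r^*$ grow linearly from zero at $T_a$ to norm $\delta_r/2$ at $T_a+t_0$, and stay constant afterwards.

The attacker can compute
$$u^\flat=G(x)^+(\dot x-d)=(I-P(x))u.$$
It reports $z=x$ until $T_a$. Afterwards it reports $z=\psi^{-1}(\zeta)$, where $\zeta(T_a)=\xi(T_a)$, $\Delta=\zeta-\xi$, and
$$\dot\zeta_j=\hat G_j(\zeta)u^\flat+w_j+a_j,\qquad a_j=-\frac{\Delta_j-\Delta_j^*}{h_j},\qquad h_j=\frac{\delta_j}{8M\delta_{j+1}}.$$
The constant $M\ge1/t_0$ is independent of $\gamma$ and $\varepsilon$. It is chosen so that
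$$|(\hat G_j(\zeta)-\hat G_j(\xi))u^\flat|\le M\delta_{j+1}$$
whenever $|\Delta_i|\le\delta_i$ for all $i$.

Note that $\hat G_j(\xi)u=\hat G_j(\xi)u^\flat$. So, while the bounds $|\Delta_i|\le\delta_i$ hold, $\Delta_j-\Delta_j^*$ obeys a stable first-order equation with time constant $h_j$ and forcing at most $\frac32M\delta_{j+1}$. Therefore
$$|\Delta_j-\Delta_j^*|\le\tfrac3{16}\delta_j,\qquad |a_j|\le\tfrac32M\gamma,\qquad |\dot a_j|\le\frac{3M\delta_{j+1}}{h_j}\le24M^2\gamma .$$
Thus $|\Delta_j|\le\frac{11}{16}\delta_j$, and the bounds persist by continuity. Moreover $|\dot\Delta|\le c\gamma$, and $|\Delta_r|\ge\frac5{16}\delta_r$ from time $T_a+t_0$ on.

*The explanation.* The report satisfies $\dot z=G(z)u+d^\circ+\omega^\circ$, where
$$d^\circ=\mathrm d\psi(z)^{-1}\big(\mathrm d\psi(x)d+a\big),\qquad \omega^\circ=G(z)\big(P(z)-P(x)\big)u .$$
The signal $d^\circ-d$ vanishes at $T_a$. Its size and Lipschitz constant are at most $c\gamma$, with $c$ independent of $\gamma$. Also $|\omega^\circ|\le c|\Delta_0|\le c\gamma\varepsilon$.

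If $\varepsilon=\bar\omega$, then $x'=z$ is an explanation for small $\gamma$.

If $\varepsilon=\sqrt{\bar\rho}$, put $x'=x$ until $T_a$, and afterwards let
$$\dot x'=G(x')u+d^\circ-(x'-z)/\varepsilon .$$
The difference $x'-z$ obeys a stable equation with time constant $\varepsilon$ and forcing at most $c|x'-z|+|\omega^\circ|$. For small $\varepsilon$, this gives $|x'-z|\le c\gamma\varepsilon^2$ and $|\dot x'-\dot z|\le c\gamma\varepsilon$. Hence $(x'-z)/\varepsilon$ has size and Lipschitz constant at most $c\gamma$, and $x'$ is an explanation for small $\gamma$.

In both cases, the lower bound on $|\Delta_r|$ proves the claim.

*Infinite order.* If $r=\infty$, the $n+1$ ranks of $\mathrm d\Phi_0,\dots,\mathrm d\Phi_n$ are nondecreasing and less than $n$. So $\mathrm d\Phi_k$ and $\mathrm d\Phi_{k+1}$ have equal rank for some $k$.

Let $\xi_0$ be a maximal independent set of components of $\Phi_k$, possibly empty, and complete it to coordinates $(\xi_0,\xi_1)$. Both $P$ and $\hat G_0$ depend only on $\xi_0$. Keep $\zeta_0=\xi_0$, and treat $\zeta_1$ as the top block above with $\delta_1=\gamma$. Then $\omega^\circ=0$, so $z$ is a noise-free explanation whose error is bounded below independently of $\varepsilon$. ∎

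### B. Proof of Lemma 1

We show by induction that Lie derivatives of order $j$ are at most $c\,\varepsilon^{2^{1-j}}$ on $J$, for $0\le j\le r+1$. The case $j=0$ is the hypothesis.

Let $\varphi$ have order $j\le r$, so that $|\varphi(q)|\le c\tau_j^2$ on $J$. Fix $t\in J$ and a level-$j$ frame in $J$ that contains $t$. On the $i$-th slot of this frame, let $\chi$ equal $-1$ on the first half and $1$ on the second. Multiply
$$\tfrac{\mathrm d}{\mathrm dt}\varphi(q)=\mathrm d\varphi\,\mathcal G\Lambda(\kappa+\pi)+\mathrm d\varphi\,w+\mathrm d\varphi\,\omega_q$$
by $\chi$, and average over the slot.

- The left side is a second difference of $\varphi(q)$ divided by $2\tau_j$, so it is $O(\tau_j)$.
- The term $\mathrm d\varphi\,w$ is Lipschitz in time and $\chi$ has mean zero, so it contributes $O(\tau_j)$.
- The last term contributes $O(\varepsilon)$, and $\varepsilon\le\tau_j$.
- Freezing $\mathrm d\varphi\,\mathcal G$ at $q(t)$ causes an error $O(\tau_j)$.

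Carriers of lower level have mean zero on each half-slot, and carriers of higher level are constant on the slot. Hence the average of $\chi\kappa$ is $e_i/(r+1)$. Writing $\pi_i$ for the average of $\chi\pi$, we obtain
$$\Big|(\mathrm d\varphi\,\mathcal G)(q(t))\,\Lambda\Big(\frac{e_i}{r+1}+\pi_i\Big)\Big|\le c\tau_j,\qquad i=1,\dots,2m .$$
The matrix with columns $\pi_i$ has norm at most $1/(2(r+1))$. So the matrix with columns $e_i/(r+1)+\pi_i$ has an inverse of norm at most $2(r+1)$. Thus $|(\mathrm d\varphi\,\mathcal G)(q(t))|\le c\tau_j$, which completes the induction. ∎

### C. Proof of Lemma 2

Fix the attacker's data and all earlier secrets. We may assume that $x(a)\in K$. For small $T$, all trajectories below stay in a fixed compact neighborhood of $K$ and have bounded speed.

Write $t=a+Ts$ and $\sigma_1=\sigma/3$. Let $A$ be the set of secrets for which the period is deceived. We construct a second secret $\tilde B$, with nearly the same law as $B$, such that $B$ and $\tilde B$ rarely both belong to $A$.

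Set $\beta=1/\big(4\sqrt m\,(r+1)\big)$. Let $\theta$ be the first $s$ at which $|H(s)-H(0)|=\beta$, with $\theta=\infty$ if there is none in $[0,1]$. The Itô isometry and Markov's inequality give $\mathbb P(\theta\le1)\le c\eta^2/\beta^2$, with $c$ depending only on $m$. Fix $\eta$ so that this is at most $1/4$.

*Step 1: a second trajectory with the same output.* Let $\alpha\in(0,1/4]$, to be fixed in Step 2. Put $\vartheta(s)=\min\{2s,1\}$ and $\nu=\sigma_1\alpha\vartheta\kappa_2$. Starting from $\tilde x(a)=x(a)$, solve
$$\begin{aligned}
\dot{\tilde x}&=G(\tilde x)\tilde u+f(\tilde x)+d_0+\omega,\\
\tilde u&=Su+P(\tilde x)\nu+D(\tilde x)^+C\big(f(x)-f(\tilde x)\big),
\end{aligned} \tag{9}$$
with $S$ as in Section IV-B. The right side is Lipschitz in $\tilde x$, so the solution is unique and adapted to $B$.

In case (a), $D(\tilde x)\tilde u=D(x)u+C(f(x)-f(\tilde x))$, and therefore $C\dot{\tilde x}=C\dot x$. In case (b), $x$ itself solves (9). In both cases,
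$$C\tilde x=Cx\quad\text{throughout the period}. \tag{10}$$

*Step 2: the secret that generates it.* Put
$$b=(S-I)u_0+D(\tilde x)^+C\big(f(x)-f(\tilde x)\big),$$
$$R=\big[\,0\ \ \ \alpha\vartheta P(\tilde x)\ \ \ b/\sigma_1\,\big],\qquad \tilde H=SH+R .$$
The saturation in (5) is inactive until $\theta$. So for $s\le\theta$,
$$\tilde u=u_0+\sigma_1\tilde H\begin{bmatrix}\kappa\\1\end{bmatrix}. \tag{11}$$

At $s=0$ we have $S=I$ and $R=0$. The signals $x,\tilde x,u_0$ are Lipschitz in $t$, and $f$ is Lipschitz. Hence
$$\Big|\frac{\mathrm dS}{\mathrm ds}\Big|\le cT,\qquad \Big|\frac{\mathrm dR}{\mathrm ds}\Big|\le2\alpha+cT,$$
with $c$ independent of $\alpha$.

The first $m$ columns of $\tilde H$ form $\tilde\Sigma=S\Sigma$. For small $T$ and $s\le\theta$, we have $|\tilde\Sigma^{-1}|\le2$ and $|\tilde H|\le2$. Since $S$ and $R$ have finite variation, the product rule gives, up to $\theta$,
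$$\mathrm d\tilde H=\eta\,\tilde\Sigma\,\mathrm d\tilde B,\qquad \tilde B(s)=B(s)+\int_0^sh,$$
$$h=\eta^{-1}\tilde\Sigma^{-1}\Big(\frac{\mathrm dS}{\mathrm ds}H+\frac{\mathrm dR}{\mathrm ds}\Big).$$
Set $h=0$ after $\theta$. Its Frobenius norm satisfies $\|h\|_F\le c(\alpha+T)/\eta$. Fix $\alpha$, and then $\varepsilon_0$, so small that $\|h\|_F\le1/2$.

By Girsanov's theorem for bounded progressively measurable drifts [18, Section 3.5], $\tilde B$ is a Brownian motion under the equivalent measure $\mathbb Q$ defined by
$$\frac{\mathrm d\mathbb Q}{\mathrm d\mathbb P}=\exp\Big(-\int_0^1\langle h,\mathrm dB\rangle-\frac12\int_0^1\|h\|_F^2\,\mathrm ds\Big).$$
The relative entropy of $\mathbb P$ with respect to $\mathbb Q$ is $\frac12\mathbb E\int_0^1\|h\|_F^2\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. Therefore
$$\mathbb P(\tilde B\in A)\ge\mathbb Q(\tilde B\in A)-\tfrac14=\mathbb P(B\in A)-\tfrac14. \tag{12}$$

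The linear equation (4) has pathwise unique solutions. So, almost surely on $\{\theta>1\}$, the secret $\tilde B$ generates $\tilde H$. As $|\tilde H|\le2$, there is no saturation, and the resulting perturbation is the one in (11).

By (10), the attacker's information along $\tilde x$ is the same as along $x$. It therefore chooses the same $z,u_0,d_0,\omega$. By well-posedness, $\tilde x$ is the closed-loop trajectory for the secret $\tilde B$. Its input is $\tilde u$, and its report is the same $z$.

*Step 3: the two secrets are not both deceived.* Suppose that $\theta>1$ and that $B,\tilde B\in A$. Let $x'$ be an explanation for $(u,z)$ with $\Psi_r(x(a),x'(a))>c_1T$. Let $x''$ be an explanation for $(\tilde u,z)$. Then $q=(x,\tilde x,x',x'')$ satisfies
$$|F(q)|\le2\bar\rho\le2\varepsilon^2 .$$

The second half of the period is a level-$r$ frame on which $\vartheta=1$. On this frame,
$$\begin{bmatrix}v\\ \nu\end{bmatrix}=\Lambda(\kappa+\pi),\qquad \Lambda=\sigma_1\operatorname{diag}(I,\alpha I),\qquad |\pi|\le\sqrt2\,\beta=\frac1{2\sqrt{2m}\,(r+1)}.$$
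Moreover, $\dot q=\mathcal G(q)\Lambda(\kappa+\pi)+w+\omega_q$, where $\omega_q=(\omega,\omega,\omega',\omega'')$ and
$$w=\Big(G(x)u_0+d,\ \ G(\tilde x)(u_0+b)+d+f(\tilde x)-f(x),\ \ G(x')u_0+d',\ \ G(x'')(u_0+b)+d''\Big).$$
The signal $w$ is bounded and Lipschitz, uniformly over attacks and explanations.

Lemma 1 now bounds every $\varphi\in\mathcal F_{r+1}$ by $cT$ on this frame. The point $q(a)=(x(a),x(a),x'(a),x''(a))$ is within $cT$ of the values of $q$ there. Hence $\Psi_r(x(a),x'(a))\le cT$, with $c$ independent of $c_1$. Choosing $c_1$ larger than this constant gives a contradiction.

Consequently,
$$\mathbb P(B\in A)+\mathbb P(\tilde B\in A)\le1+\mathbb P(\theta\le1)\le\tfrac54 .$$
Together with (12), this gives $\mathbb P(B\in A)\le3/4$. ∎

### D. Proof of Lemma 3

Write $P=P(x)$, $P'=P(x')$ and $\tilde P=P(\tilde x)$. The first-order Lie derivatives of $F$ are the entries of
$$F_u=D(x')-D(x'')S,\qquad F_\nu=-D(x'')\tilde P .$$
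Since $SP=\tilde PP$, we have $D(x')P=(F_u-F_\nu)P$. This proves the first claim.

The matrix $Q=P'P+(I-P')(I-P)$ equals $I$ when $x=x'$. Choose a neighborhood $U$ of the given point such that $Q$ is invertible for $x,x'\in U$, and take $K\subset U$.

Let $\mathcal I_j$ be the ideal of smooth functions on $U^4$ generated by $\mathcal F_j$. The entries of $(I-P')P=D(x')^+D(x')P$ belong to $\mathcal I_1$. Since $P'Q=P'P$,
$$(I-P)P'=(I-P)P'PQ^{-1}=-(I-P)(I-P')PQ^{-1},$$
so its entries belong to $\mathcal I_1$ as well. Hence so do the entries of
$$P-P'=(I-P')P-\big((I-P)P'\big)^{\mathrm T}.$$

Differentiation along a column of $\mathcal G$ maps $\mathcal I_j$ into $\mathcal I_{j+1}$. For $i\le m$, the $i$-th column maps $\varphi(x)-\varphi(x')$ to $L_{g_i}\varphi(x)-L_{g_i}\varphi(x')$. By induction, the components of $\Phi_r(x)-\Phi_r(x')$ belong to $\mathcal I_{r+1}$.

Their coefficients with respect to the generators are bounded on $K^4$. Evaluating at $(x,x,x',x'')$ and minimizing over $x''$ proves the second claim. ∎

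### E. Proof of Theorem 6

*The case $m>p$.* Choose linear coordinates with $C=[\,I_p\ \ 0\,]$. Where $D$ has rank $p$, we have $P=I-D^{\mathrm T}(DD^{\mathrm T})^{-1}D$. So the entries of $\mathrm d\Phi_{n-1}(x_0)$ are polynomials in the Taylor coefficients of $G$ up to order $n$, divided by powers of $\det(DD^{\mathrm T})(x_0)$.

The two conditions
$$\operatorname{rank}D(x_0)=p,\qquad \operatorname{rank}\mathrm d\Phi_{n-1}(x_0)=n$$
therefore fail only on an algebraic set. To show that this set is proper, also within the affine class, it suffices to give one affine example. Take
$$g_1=(1,x_1,\dots,x_{n-1})^{\mathrm T},\qquad g_k=e_k\ \ (2\le k\le p),\qquad g_{p+1}=x_ne_1,$$
and let any remaining columns be zero.

The first $p$ columns of $D$ form a lower triangular matrix with unit diagonal. Thus $D$ has rank $p$, and its kernel contains a vector with nonzero $(p+1)$-th entry. This gives $P_{p+1,p+1}>0$.

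The first row of $DP=0$ yields $x_n=-P_{1,p+1}/P_{p+1,p+1}$. Also $L_{g_1}x_k=x_{k-1}$ for $k\ge2$. By the chain rule, every coordinate is a smooth function of $\Phi_{n-1}$, so $\mathrm d\Phi_{n-1}$ has rank $n$. Theorem 5 completes this case.

*The case $m\le p$.* Generically, also within the affine class, $D(x_0)$ has full column rank. Then $D^+D=I$ near $x_0$.

In the setting of the proof of Theorem 1, the true trajectory solves (3). Hence $\tilde x=x$ and $\tilde u=u$, so the attacker recovers the input. It can then report $Y(x_0',u)$ for any nearby $x_0'\ne x_0$. As in Theorem 1, Definition 2 fails on every neighborhood of $x_0$. ∎
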